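# Where Maximum Likelihood Puts Its Gaussians: A Stretched-Exponential Lower Bound for Gaussian Mixture Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Mixture Based Clustering (GMBC) fits many Gaussians to the data by maximum likelihood and joins their means by single linkage. It relies on the fit covering each class with small Gaussians. This report shows how slowly that happens.

We first consider a density that is positive and analytic up to the boundary of a bounded $C^1$ domain in $\mathbb R^n$, $n\ge2$, and Gaussians that are spherical or have bounded condition number. In a $k$-component mixture that maximizes the population likelihood, a fixed interior ball contains only $(\log k)^{\Theta(1)}$ means. Almost all of the weight lies on Gaussians of width $(\log k)^{-\Theta(1)}$.

We then construct two planar classes with convex supports at distance of order $d$. Single linkage recovers them from $O(d^{-2})$ well-placed Gaussians. With the population maximum likelihood fit and unrestricted diagonal covariances, it fails for every $k\le\exp(cd^{-1/4})$, wherever the dendrogram is cut.

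# Chapter 1. Introduction

Anyone who clusters by merging the components of a mixture faces two questions: how many components should be fitted, and where will they go?

Tsedaka [14] proved that a good approximation of two separated classes by kernels of small total variance splits into good approximations of the classes. This led to GMBC, which fits diagonal Gaussians by likelihood and links their means. Section 3.1 of [14] argues that the variances become small as the number of Gaussians grows, and Section 3.4 asks what determines the right number. Our results limit what can be gained by increasing it.

## 1.1 Quantization VS. Likelihood

### 1.1.1 Quantization

For $k$-means, which initializes GMBC, the answer is classical. For a compactly supported density $F$ on $\mathbb R^n$, the distribution of the optimal centers converges to the density proportional to $F^{n/(n+2)}$ [7]. Every ball inside the support receives a fixed fraction of the centers.

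### 1.1.2 Likelihood

Merging mixture components is a standard method [2, 8], with guarantees in [1, 5] under various assumptions. Coretto and Hennig [3] show that the population maximum likelihood components correspond to the classes when these are sufficiently separated. Their number of components is fixed.

For a growing number of components, the known results mainly concern the approximation error [6, 9, 10]. Two lines of work are closer to ours.

- Polyanskiy and Wu [12] show that the nonparametric maximum likelihood fit of a univariate Gaussian location mixture has logarithmically many atoms on subgaussian samples. There the variance is fixed and the bound is on the total count.
- Approximants that accumulate at a singularity go back to Newman [11]. Darrow [4] obtains sharp rates for signed sums of Gaussians on the line.

We know of no earlier result that gives the local number of components of a likelihood maximizer with free variances, even up to logarithmic factors.

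## 1.2 Our Approach

Near a jump of the density, one more Gaussian always improves the likelihood by a power of $1/k$. Where the density is analytic, polylogarithmically many Gaussians achieve an error far below this. The optimum should therefore spend almost nothing on the interior.

The difficulty is to remove the interior of an unknown optimal mixture without damaging the rest. We multiply the mixture by a smooth cutoff that is itself made of Gaussians, and then choose where to cut by Widman's hole-filling iteration [15]. We also borrow the greedy step of Li and Barron [9] and moment matching, as used in [6, 10].

We prove two results for mixtures whose population likelihood is optimal up to an inverse polynomial tolerance.

1. **Location of the means (Theorem 2.13).** Let the density be positive and analytic up to the boundary of a bounded $C^1$ domain, $n\ge2$, and let the condition numbers be bounded. For large $k$, a ball of radius $t/2$ centered at depth $t\ge k^{-c}$ contains between $c(\log k)^{n/2}$ and $C(\log k)^{n(n+2)}$ means.
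2. **A lower bound for GMBC (Theorem 3.4).** For an explicit pair of planar classes at distance of order $d$, the scheme fails for all $k\le\exp(cd^{-1/4})$ with unrestricted diagonal covariances. With bounded condition numbers it fails for all $k\le\exp(cd^{-1/8})$.

Chapter 2 proves the first result and Chapter 3 the second.

# Chapter 2. Theoretical Analysis

The proof runs as follows. We show that each kernel of an optimal mixture is worth a power of $1/k$. Hence the mixture cannot be rewritten with fewer kernels, even after part of it has been exchanged for the true density. We then exhibit such a rewriting whenever an interior ball holds too many means.

Fix $n\ge2$ and $\kappa\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and $\kappa$. We write $\varphi_w$ for the density of $N(0,w^2I)$, and $h(A)=\int_Ah$.

**Definition 2.1.** A *round model* consists of all Gaussians with condition number at most $\kappa$, or of all diagonal ones among them. Spherical Gaussians are the case $\kappa=1$. The *diagonal model* consists of all Gaussians with diagonal covariance; for it we put $\kappa=1$ in the constants.

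Members of the model are called *kernels*. The *width* of $N(\mu,\Sigma)$ is $\sigma=\|\Sigma\|^{1/2}$. A *combination* is a finite sum $\sum\beta_ih_i$ of kernels with positive weights. It is a *mixture* if $\sum\beta_i=1$.

**Definition 2.2.** A density $F$, with $\Omega=\{F>0\}$, is *$H$-regular* if:

1. $\Omega\subset B(0,H)$, and $1/H\le F\le H$ on $\Omega$.
2. $\|F(\cdot+v)-F\|_1\le H|v|$ for all $v$.
3. There is a curve $\Gamma:[0,1]\to\mathbb R^n$ with $|\Gamma_i(u)-\Gamma_i(u')|\ge|u-u'|/H$ in every coordinate. Every ball of radius $\rho\le1/H$ centered on $\Gamma$ contains volume at least $\rho^n/H$ of $\Omega$ and of its complement.

A positive Lipschitz density on the closure of a bounded $C^1$ domain is $H$-regular for some $H$. For condition 3, take a short boundary curve with tangent $(1,\dots,1,1-n)$ through a point that maximizes $\sum x_i$.

Throughout, $F$ is $H$-regular. Increasing $H$ preserves regularity, so we assume that $H$ exceeds a large constant. Put
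$$K=Hk,\qquad L=\log K,\qquad D(P)=\int\Big(F\log\frac FP-F+P\Big)$$
for nonnegative integrable $P$. On mixtures, $D$ is the Kullback–Leibler divergence, so minimizing it maximizes the population likelihood. Normalizing $P$ does not increase $D(P)$. Let $D_k$ be the infimum of $D$ over mixtures with at most $k$ kernels.

**Lemma 2.3.** *Every mixture $Q$ with at most $k$ kernels has $\|F-Q\|_1\ge K^{-C}$.*

*Proof.* Let $s=1/(4K)$. For each kernel choose the coordinate $i$ with the smallest variance $\tau^2=\Sigma_{ii}$, and form the slab $|x_i-\mu_i|\le s$. These slabs cover a parameter set of $\Gamma$ of length at most $2sHk=1/2$. So some point $p$ of $\Gamma$ lies in none of them.

In every model $\Sigma\succeq\tau^2I/\kappa$. On $B(p,s/2)$ the Mahalanobis distance from $\mu$ is at least $s/(2\tau)$, and hence
$$|\nabla h|\le C\tau^{-n-1}e^{-s^2/(16\tau^2)}\le Cs^{-n-1}.$$
Thus $Q$ varies by at most $1/(2H)$ on $B(p,\rho)$, where $\rho=cs^{n+1}/H$. Either $Q\ge1/(4H)$ on this whole ball, or $Q\le3/(4H)$ on it. In both cases $|F-Q|\ge1/(4H)$ on a set of volume $\rho^n/H$. □

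**Lemma 2.4.** *There is a constant $a\ge1$ such that $D_k\le D(Q)-K^{-a}$ for every mixture $Q$ with at most $k-1$ kernels.*

*Proof.* Let $\epsilon=\|F-Q\|_1$ and $\psi=\min(F/Q,3)$. The function $F\psi-2F+Q$ equals $(F-Q)^2/Q$ where $F\le3Q$, and equals $F+Q$ elsewhere. By Cauchy–Schwarz,
$$\int F\psi-1\ge\int\frac{(F-Q)^2}{F+Q}\ge\frac{\epsilon^2}2 .$$
Take $\tau=\epsilon^2/(12H\sqrt n)$. Then $\|F*\varphi_\tau-F\|_1\le\epsilon^2/12$, so some translate $h$ of $\varphi_\tau$ has $\int h\psi\ge1+\epsilon^2/4$.

On $\Omega$ put $u=h\psi/F$. We have $u\le h/Q$ and $0\le u\le U:=3H\tau^{-n}$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, every $\beta\le1/2$ satisfies
$$D(Q)-D\big((1-\beta)Q+\beta h\big)\ge\int F\log\big(1+\beta(u-1)\big)\ge\frac{\beta\epsilon^2}4-\beta^2U^2 .$$
The choice $\beta=\epsilon^2/(8U^2)$ gains $\epsilon^4/(64U^2)$. Now apply Lemma 2.3. □

**Definition 2.5.** A *$k$-fit* is a mixture $Q$ with at most $k$ kernels and $D(Q)\le D_k+K^{-a-1}$.

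Such mixtures always exist, and every exact maximizer of the likelihood is one.

**Definition 2.6.** For nonnegative integrable functions, $P'$ *replaces $P$ with error $\xi$* if
$$\int_\Omega(P-P')_+\le\xi\qquad\text{and}\qquad\int P'\le\int P+\xi .$$

This holds when $\|P-P'\|_1\le\xi$. Zero replaces $P$ with error $P(\Omega)$. Errors add under sums and under successive replacements.

**Lemma 2.7.** *If a combination $Q'$ replaces $P$ with error $\xi\le1$, then some mixture with one more kernel has divergence at most $D(P)+CH^{n+1}\sqrt\xi$.*

*Proof.* Let $Q''=Q'+\sqrt\xi\,\varphi_H$. On $\Omega$ we have $Q''\ge c\sqrt\xi H^{-n}$. Using $\log y\le y-1$,
$$D(Q'')-D(P)\le\int F\,\frac{(P-Q')_+}{Q''}+\xi+\sqrt\xi\le CH^{n+1}\sqrt\xi .$$
Normalize $Q''$. □

**Theorem 2.8.** *There is a constant $b$ with the following property. Let $Q$ be a $k$-fit and let $\chi:\mathbb R^n\to[0,1]$ be measurable. Every combination that replaces $(1-\chi)Q+\chi F$ with error $K^{-b}$ has at least $k-1$ kernels.*

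*Proof.* The integrand of $D$ is nonnegative, convex in $P$, and zero at $P=F$. Hence $D((1-\chi)Q+\chi F)\le D(Q)$.

Suppose a replacement has at most $k-2$ kernels. If $b$ is large, Lemma 2.7 gives a mixture with at most $k-1$ kernels and divergence at most $D_k+2K^{-a-1}$. This contradicts Lemma 2.4. □

We now prepare the replacements. Put $\delta=K^{-b-n-2}$ and $\Lambda=A\sqrt L$. The constant $A\ge1$ is chosen so that a standard Gaussian vector in $\mathbb R^{2n}$ has norm above $\Lambda$ with probability at most $\delta$. Thus a kernel has mass at most $\delta$ outside $B(\mu,\Lambda\sigma)$. Each construction below has total error at most $C(L^2+H^{n+1})\delta$, which is less than $K^{-b}$.

A *cell*, with center $x_0$ and shape $\Sigma_0$, is the set of kernels with
$$\Sigma_0/(4\kappa)\preceq\Sigma\preceq\Sigma_0,\qquad|\Sigma_0^{-1/2}(\mu-x_0)|\le6\Lambda .$$

**Lemma 2.9.** *Let $\pi$ be a finite measure on a cell, with total mass $|\pi|$. Then $\int h\,d\pi(h)$ is within $\delta|\pi|$ in $L^1$ of a combination of at most $C_0L^n$ kernels, where $C_0\ge1$ is a constant. On the line, $C_0L$ kernels suffice.*

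*Proof.* After an affine change of variables, $x_0=0$ and $\Sigma_0=I$. Let $\gamma=\varphi_1$ and $\rho^2=1-1/(8\kappa)$. A member $h$ of the cell is the law of $\rho Y+\sqrt{1-\rho^2}Z$, where $Z\sim\gamma$ and $Y\sim h'=N(\mu/\rho,\Sigma')$ are independent and $I/(8\kappa)\preceq\Sigma'\preceq I$.

So $h/\gamma$ is the image of $h'/\gamma$ under the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $p$ by $\rho^p$. Moreover
$$\int h'^2/\gamma\le C\int e^{-|x-\mu/\rho|^2+|x|^2/2}\,dx\le Ce^{|\mu|^2/\rho^2}\le K^C .$$
The part of $h/\gamma$ of degree above $p$ therefore has $L^2(\gamma)$ norm at most $\rho^pK^C$. This is at most $\delta/2$ for some $p\le CL$.

Richter's theorem [13] says that the integrals of $m$ integrable functions against a measure are reproduced by a positive measure with at most $m$ atoms. It gives a combination of $\binom{n+p}{n}$ members of the cell with the same moments up to degree $p$, including the total mass. After division by $\gamma$, the difference has $L^2(\gamma)$ norm at most $\delta|\pi|$, and this bounds the $L^1$ error. □

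Our other tool is *splitting*:
$$N(\mu,\Sigma)=\mathbb E\,N(\mu',\Sigma/4),\qquad\mu'\sim N(\mu,\tfrac34\Sigma).$$
The child has width $\sigma'=\sigma/2$, and $|\mu'-\mu|\le2\Lambda\sigma'$ except with probability $\delta$. If we split repeatedly under a bounded stopping rule, the original kernel is the average of its terminal descendants. A diagonal kernel can also be split in a single coordinate.

**Theorem 2.10.** *Let $Q$ be a $k$-fit in a round model, and let $R\ge1/K$. Suppose that $F|_{B(x_0,4R)}$ extends holomorphically to the complex ball of the same center and radius, with $\operatorname{Re}F>0$ and $|F|\le H$. Then at most $CL^{n(n+2)}$ means of $Q$ lie in $B(x_0,R)$.*

*Proof.* Take $x_0=0$, and put
$$J=\lceil2C_0L^{n+1}\rceil,\qquad w=\frac R{4\Lambda J},\qquad r_j=R+4\Lambda wj\quad(0\le j\le J).$$
Call a kernel *narrow* if $\sigma\le w$, and *far* if $|\mu|>2R+\Lambda\sigma$. Let $N_j$ count the narrow kernels of $Q$ with $|\mu|\le r_j$. Let $m$ count those that are neither narrow nor far. It suffices to bound $m+N_0$.

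Fix $j<J$ and let $\chi=\mathbf 1_{B(0,r_j+2\Lambda w)}*\varphi_w$. Then $\chi\ge1-\delta$ on $B(0,r_j+\Lambda w)$. Also $\chi\le\delta$ outside $B(0,r_j+3\Lambda w)$, and in particular outside $B(0,2R)$. We construct a replacement for $(1-\chi)Q+\chi F$.

*Step 1: narrow kernels.* If $|\mu|\le r_j$, zero replaces $(1-\chi)h$ with error $2\delta$. If $|\mu|>r_{j+1}$, then $h$ itself does.

For an arbitrary narrow kernel, let $X\sim h$ and $Y=X+wZ$, with $Z$ an independent standard Gaussian. Then $(1-\chi)h$ is the density of $X$ on the event $|Y|>r_j+2\Lambda w$. Given $Y$, the vector $X$ is Gaussian with covariance
$$\Sigma'=(\Sigma^{-1}+w^{-2}I)^{-1},\qquad\Sigma/2\preceq\Sigma'\preceq\Sigma .$$
This covariance belongs to the model, and the conditional mean has law $N(\mu,\Sigma-\Sigma')$.

Up to mass $\delta$, the function $(1-\chi)h$ is thus an integral of kernels with $|\Sigma^{-1/2}(\mu'-\mu)|\le\Lambda$. They lie in one cell, so Lemma 2.9 replaces it by $C_0L^n$ kernels. We do this for the $N_{j+1}-N_j$ narrow kernels with $r_j<|\mu|\le r_{j+1}$.

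*Step 2: the other kernels.* A far kernel $h$ replaces $(1-\chi)h$ with error $2\delta$, and we keep it. Among the remaining $m$ kernels, we drop those with $\sigma>H/\delta$, since they give mass at most $\delta$ to $\Omega$.

Split the rest until each descendant is narrow or far. This takes $O(L)$ steps. Apart from mass $O(L\delta)$, the terminal kernels have $\sigma>w/2$ and $|\mu|\le2R+4\Lambda\sigma$, because their parents were neither narrow nor far.

Keep the far descendants, and apply the integral representation of Step 1 to the narrow ones. The contribution of all $m$ kernels is now replaced by an integral, of mass at most $1$, over
$$\mathcal W=\{h:\ w/4\le\sigma\le H/\delta,\ \ |\mu|\le4R+4\Lambda\sigma\}.$$

*Step 3: the term $\chi F$.* For $|z|\le3R$ put
$$G(z)=\mathbb E\big[F(z+iwZ)\,\mathbf 1_{|wZ|\le R}\big],$$
and put $G=0$ elsewhere. By the symmetry $Z\mapsto-Z$ we may substitute $\operatorname{Re}F$ for $F$ here, so $0\le G\le H$.

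For $|x|\le2R$, the value $G*\varphi_w(x)$ is the expectation of $F(x+w(Z'+iZ))$, with $Z'$ an independent copy of $Z$, over an event that contains $E_0=\{w|Z'+iZ|\le R\}$. The mean value property shows that $E_0$ contributes $F(x)\mathbb P(E_0)$. Since $\mathbb P(E_0^c)\le\delta$, we get $|G*\varphi_w-F|\le2H\delta$ on $B(0,2R)$. Therefore
$$\|\chi F-\chi\cdot(G*\varphi_w)\|_1\le CH^{n+1}\delta .$$
The product $\varphi_w(x-z)\varphi_w(x-z')$ is a positive multiple of a spherical kernel with width $w/\sqrt2$ and mean $(z+z')/2$. So $\chi\cdot(G*\varphi_w)$ is also an integral over $\mathcal W$, of mass at most $2$.

*Step 4: counting.* The members of $\mathcal W$ with width in $[s,2s]$ are covered by $C(1+R/(\Lambda s))^n$ cells. Summing over the $O(L)$ dyadic values of $s$ gives $CJ^n$ cells. By Lemma 2.9, Steps 2 and 3 together add at most $W=CJ^nL^n$ kernels.

We have removed $m+N_{j+1}$ kernels, so Theorem 2.8 gives
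$$m+N_{j+1}\le C_0L^n(N_{j+1}-N_j)+W+1 .$$
Put $y_j=m+N_j-W-1$. Then $y_{j+1}-y_j\ge y_j/(C_0L^n)$ for every $j<J$. If $y_0\ge1$, it follows that
$$y_J\ge\Big(1+\frac1{C_0L^n}\Big)^J\ge e^L>k,$$
which is impossible. Hence $m+N_0\le W+2\le CL^{n(n+2)}$. □

The next two lemmas give bounds in the other direction.

**Lemma 2.11.** *For $k\ge k_0(H)$, every $k$-fit has $\|F-Q\|_1\le k^{-1/(9n)}$. Its kernels of width above $H\sqrt{18n/\log k}$ have total weight at most $Ck^{-1/(18n)}$.*

*Proof.* Move the mass of $F$ to the centers of a grid of mesh $\tau^2$, and convolve with $\varphi_\tau$. This gives $(CH/\tau^2)^n$ kernels with $L^1$ error $CH\tau$. Lemma 2.7, with $P=F$, yields $D_k=O_H(k^{-1/(4n)})$. Pinsker's inequality proves the first claim.

A kernel of width at least $s$ puts mass at least $ce^{-H^2/s^2}$ outside $B(0,H)$. Since $Q(\Omega^c)\le\|F-Q\|_1$, the second claim follows. □

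**Lemma 2.12.** *Let $Q$ be a mixture in a round model with $\|F-Q\|_1\le\epsilon$, and put $\ell=\log(1/\epsilon)$. Suppose that $t\ge\epsilon^{1/(4n)}$ and $B(x,t)\subset\Omega$. Suppose also that $B(x,M_0t)\setminus\Omega$ contains a ball $E$ of radius $t/M_0$, where $M_0\ge1$. If $\epsilon$ is small enough, then $B(x,C't/\sqrt\ell)$ contains a mean of $Q$. Here $C'$ and the threshold for $\epsilon$ depend only on $n,\kappa,H,M_0$.*

*Proof.* Put $\eta=1/(4\sqrt\kappa)$ and choose $M$ with $e^{-M/4}=\eta^n/(2H^2)$. Let $r=C't/\sqrt\ell$, where $C'^2=8\kappa MM_0^2$. For small $\epsilon$ we have $r\le t/M_0$.

Suppose that every kernel has $\Delta:=|x-\mu|\ge r$. Write $\|v\|^2=v^T\Sigma^{-1}v$.

If $\Delta r\ge M\sigma^2$, translate $B(x,\eta r)$ a distance $r/2$ toward $\mu$. It stays inside $B(x,r)$. At its point $y$, the function $\log h$ increases by at least
$$\frac r{2\Delta}\,\|x-\mu\|\Big(\frac34\|x-\mu\|-\|y-x\|\Big)\ge\frac{r\Delta}{4\sigma^2}\ge\frac M4 .$$
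Thus $h(B(x,\eta r))\le e^{-M/4}h(B(x,r))$.

If $\Delta r<M\sigma^2$, then on $B(x,M_0t)$
$$|\log h-\log h(x)|\le\kappa\sigma^{-2}(\Delta M_0t+M_0^2t^2)\le2\kappa MM_0^2t^2/r^2=\ell/4 .$$
Thus $h(B(x,\eta r))\le\epsilon^{-1/2}h(E)$.

Summing over the kernels and using $Q(E)\le\epsilon$, we get
$$Q(B(x,\eta r))\le\sqrt\epsilon+e^{-M/4}Q(B(x,r)).$$
Comparison with $F$ gives $\operatorname{vol}B(x,\eta r)\le6H\sqrt\epsilon$. For small $\epsilon$ this contradicts $r^n\ge\epsilon^{1/4}\ell^{-n/2}$. □

The *depth* of a point is its distance from $\Omega^c$.

**Theorem 2.13.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded open set with $C^1$ boundary. On $\Omega$, let $F$ agree with a function that is positive and real-analytic near $\overline\Omega$. Fix a sufficiently large $H$, and let $Q$ be any $k$-fit in a round model. With constants that depend on $F$, $H$ and $\kappa$:*

1. *For all large $k$ and every $x$ of depth $t\ge k^{-c}$,*
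$$c(\log k)^{n/2}\le\#\{i:\mu_i\in B(x,t/2)\}\le C(\log k)^{n(n+2)} .$$
2. *As $k\to\infty$, the total weight of the kernels with*
$$(\log k)^{-n-3}\le\sigma\le C(\log k)^{-1/2}$$
*tends to $1$.*

*Proof.* By compactness, $F$ extends to a fixed complex neighborhood of $\overline\Omega$, where it is bounded and has positive real part. Cover $B(x,t/2)$ by boundedly many balls of radius a small constant times $t$, and apply Theorem 2.10 to each. This gives the upper bound in 1.

Since the boundary is $C^1$, there is an exterior ball of radius comparable to $t$ within distance $O(t)$ of $x$. By Lemmas 2.11 and 2.12, every point of $B(x,t/4)$ is within $O(t/\sqrt{\log k})$ of a mean. A packing argument gives the lower bound.

For 2, Lemma 2.11 handles the wide kernels. A kernel of width below $(\log k)^{-n-3}$ has all but $o(1)$ of its mass within $(\log k)^{-n-5/2}$ of its mean. Fix $t>0$. By part 1, the balls of this radius around the means of depth at least $t$ have total volume $O_t((\log k)^{-n/2})$. The balls around the other means miss the points of depth at least $2t$.

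Since $\|F-Q\|_1\to0$, these kernels have total weight at most $F(\text{depth}<2t)+o(1)$. Let $t\to0$. □

In particular, consecutive dyadic layers at depth $t\ge k^{-c}$ hold $t^{1-n}(\log k)^{\Theta(1)}$ means for small $t$. The count follows the distance to the boundary, and $k$ enters only through its logarithm.

# Chapter 3. The GMBC Algorithm

## 3.1 The Algorithmic Scheme

We study the scheme of [14] with unlimited data and a successful optimizer.

**Algorithm 1. GMBC at the population level**

1. Compute a $k$-fit $Q=\sum\beta_ih_i$ of the data density.
2. Apply single linkage to the means.

A *cluster* is any set $I$ of kernels that appears in the dendrogram. We use one property, which holds however ties are broken. For some $r\ge0$, the means in $I$ are connected by steps of length at most $r$, and all other means are at distance at least $r$ from them.

As in [14], the model of a class is the partial sum $Q_I=\sum_{i\in I}\beta_ih_i$. From now on $n=2$.

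## 3.2 A Disc Inside a Ring

Our first example is in the spirit of the "Ring" data of [14]. Let $F$ be uniform on
$$\{|x|<1\}\cup\{1+d<|x|<2\},\qquad d\le1/4 .$$
It is $H$-regular for a fixed $H$. Single linkage joins the two classes before it has assembled any substantial part of either.

**Corollary 3.1.** *Let $\eta>0$, let $d$ be small enough, and let $d^{-C}\le k\le\exp(d^{-1/9})$. Take a $k$-fit in a round model, and join means at distance at most $5d$. Then some mean in the disc is joined to a mean in the ring, while every connected component has weight at most $\eta$.*

*Proof.* Apply Lemmas 2.11 and 2.12 at $(1-d,0)$ and $(1+2d,0)$, with $t=d$ and $M_0=2$. Each of these points has a mean within distance less than $d$. This proves the first claim.

Let $d\to0$. By Lemma 2.11, all but $o(1)$ of the mass of the kernels lies within $o(1)$ of their means. Fix $t>0$. A component with no mean of depth at least $t$ has weight $O(t)+o(1)$.

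If a component has a mean $\mu$ of depth at least $t$, Theorem 2.10 allows only $CL^8$ means in $B(\mu,t/4)$. Since $dL^8\to0$, the whole component lies within $o(1)$ of $\mu$, and so its weight is $o(1)$. Choose $t$ small. □

## 3.3 A Square and a Disc

The second example covers unrestricted diagonal covariances, and gives a constant error at every cut. Let
$$S=[-1,0]^2,\qquad S'=[-d,0]^2,$$
and let $O$ be the closed disc inscribed in $[d,3d]^2$. Writing $U_A$ for the uniform density on $A$, put
$$f=\tfrac13U_S+\tfrac23U_{S'},\qquad g=U_O,\qquad F=\tfrac12f+\tfrac12g .$$
The supports are convex and are $(2\sqrt2-1)d$ apart. The classes are therefore $(\epsilon,d)$-separated in the sense of [14] for every $\epsilon>0$. For small $d$, the density $F$ is $H$-regular with $H=C/d^2$, using an arc of $\partial O$ for $\Gamma$.

**Lemma 3.2.** *The density $F\mathbf 1_S$ is within $CL^2\delta$ in $L^1$ of a combination of $CL^4$ diagonal kernels.*

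*Proof.* By scaling and taking products, it suffices to approximate $\mathbf 1_{[0,1]}$ with $CL^2$ Gaussians on the line. Start from
$$\int_{-\Lambda}^{1+\Lambda}\varphi_1(x-\mu)\,d\mu .$$
This function has mass $1+2\Lambda$. It is at most $1$ everywhere and at least $1-\delta$ on $[0,1]$.

Call $[\mu-\Lambda\sigma,\mu+\Lambda\sigma]$ the *reach* of a kernel. Split each kernel until its reach contains neither $0$ nor $1$, or until $\sigma\le\delta$. Let $u\le1$ be the integral of the terminal kernels whose reach meets $[0,1]$.

The discarded kernels put mass $O(\Lambda\delta)$ on $[0,1]$. The retained ones have their reach within $2\Lambda\delta$ of $[0,1]$. Hence $\|u-\mathbf 1_{[0,1]}\|_1=O(\Lambda\delta)$.

Apart from mass $O(L\Lambda\delta)$, each terminal kernel has $\delta/2\le\sigma\le1$ and a mean within $4\Lambda\sigma$ of an endpoint. These kernels lie in $O(L)$ cells. Apply Lemma 2.9. □

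**Lemma 3.3.** *A $k$-fit in the diagonal model has at most $CL^4$ means in $S$.*

*Proof.* We use Theorem 2.8 with $\chi=\mathbf 1_S$. Let $\sigma_1,\sigma_2$ be the coordinate standard deviations of a kernel $h$. There are three cases, taken in order.

- If $\mu_i\ge\Lambda\sigma_i$ for some $i$, then $h(S)\le\delta$, and $h$ replaces $h\mathbf 1_{S^c}$ with error $\delta$. We *keep* it.
- If $\mu_i\le d-\Lambda\sigma_i$ or $\sigma_i>d/\delta$ for some $i$, then $h(O)\le\delta$, and zero replaces $h\mathbf 1_{S^c}$ with error $\delta$. We *drop* it.
- Otherwise $h$ *straddles*: for both $i$, we have $d/(2\Lambda)<\sigma_i\le d/\delta$ and $|\mu_i|<\Lambda\sigma_i$.

Split each straddling kernel in the first coordinate until every descendant is kept or dropped. This takes $O(L)$ steps. Apart from mass $O(L\delta)$, the kept descendants satisfy
$$d/(4\Lambda)\le\sigma_i\le d/\delta,\qquad|\mu_i|\le4\Lambda\sigma_i\qquad(i=1,2).$$
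They lie in $O(L^2)$ cells, one for each pair of dyadic widths. Lemma 2.9 replaces all of them by $CL^4$ kernels.

Together with Lemma 3.2, this replaces $Q\mathbf 1_{S^c}+F\mathbf 1_S$ by the kept kernels of $Q$ and $CL^4$ new ones. By Theorem 2.8, at most $CL^4+1$ kernels of $Q$ are not kept. No kernel with mean in $S$ is kept. □

**Theorem 3.4.** *Let $d$ be small enough, and let $Q$ be a $k$-fit of this $F$. Suppose that either*

- *the model is diagonal and $k\le\exp(cd^{-1/4})$, or*
- *the model is round and $k\le\exp(cd^{-1/8})$.*

*Then no two disjoint clusters $I_1,I_2$ of the single-linkage dendrogram satisfy*
$$\|Q_{I_1}-\tfrac12f\|_1\le\tfrac1{10}\qquad\text{and}\qquad\|Q_{I_2}-\tfrac12g\|_1\le\tfrac1{10}.$$

*Proof.* Suppose that such clusters exist. A Gaussian whose mean lies outside a convex set gives that set at most half of its mass. Since
$$\tfrac12f(S')-\tfrac12f(S'^c)\ge\tfrac16>\tfrac1{10},$$
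the cluster $I_1$ has a mean in $S'$. In the same way, $I_2$ has a mean in $O$. These two means are less than $6d$ apart. So the means of $I_1$ are connected by steps shorter than $6d$.

Next, $I_1$ has a mean $\mu^*$ in $[-0.95,-0.05]^2$. Indeed, let $T=[-0.9,-0.1]^2$. If the mean of $h$ lies outside $[-0.95,-0.05]^2$, reflecting the offending coordinate about the mean shows that $h(T)\le h(S^c)$. If this held throughout $I_1$, its error would be at least $\tfrac12f(T)=0.64/6>1/10$.

The chain from $\mu^*$ to $S'$ therefore has at least $1/(600d)$ means in $B(\mu^*,1/100)\subset S$.

In the diagonal model, Lemma 3.3 bounds this number by $CL^4$. In a round model, $F$ is constant on $B(\mu^*,4/100)$, and Theorem 2.10 bounds it by $CL^8$. Since $L=\log k+O(\log(1/d))$, both bounds are too small when $c$ and $d$ are small. □

The failure comes from the likelihood objective, since polynomially many kernels are enough.

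**Proposition 3.5.** *For every $\eta>0$ there is a mixture of $O_\eta(d^{-2})$ spherical kernels, each of total variance at most $\eta d^2$, for which single linkage into two clusters approximates both $\frac12f$ and $\frac12g$ within $\eta$ in $L^1$.*

*Proof.* Move the mass of each class to the centers of a grid of mesh $\tau^2d$, and convolve with $\varphi_{\tau d}$. Translating $f$ or $g$ by $v$ changes it by at most $C|v|/d$ in $L^1$, so each class has error $O(\tau)$. There are $O(\tau^{-4}d^{-2})$ kernels.

The means of each class are connected by steps of length $2\tau^2d$. For small $\tau$, the two sets of means are more than $d$ apart. Take $\tau$ small in terms of $\eta$. □

## 3.4 Discussion

The theorems of [14] assume a mixture of small kernels, and Proposition 3.5 shows that such mixtures exist at polynomial size. What fails is the expectation that maximizing the likelihood will produce one. In the setting of Theorem 2.13, the $k$-means initialization puts a fixed fraction of the means in each interior ball. Reaching the optimum removes all but polylogarithmically many of them.

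The results have several limits.

- They concern the population likelihood and mixtures close to its global optimum. They say nothing about local optima of EM or about early stopping.
- Theorem 2.13 needs a bound on the condition numbers, because a long thin kernel can cross all the shells in the proof of Theorem 2.10. We treat unrestricted diagonal covariances only in Section 3.3, and we do not treat unrestricted full covariances.
- The powers of $\log k$ in Theorem 2.13 do not match. We do not claim that the exponents in Theorem 3.4 are sharp, or that GMBC succeeds above them.
- The lower bound is for linkage by the distance between means, which is the rule implemented in [14]. It does not apply to linkage by the overlap of kernels.

# Chapter 4. Summary

We asked where a maximum likelihood mixture places its components. For densities that are positive and analytic up to the boundary of a bounded $C^1$ domain, in dimension at least two and with bounded condition numbers, we determined the local count at depths above $k^{-c}$ up to a power of $\log k$. A fixed interior ball receives polylogarithmically many components, and typical widths decay only polylogarithmically.

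For GMBC this separates the number of Gaussians that suffices from the number that likelihood maximization needs. In our planar example, $O(d^{-2})$ suffice, while the diagonal maximum likelihood fit fails with every number up to $\exp(cd^{-1/4})$.
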